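# CYCLES COST LAYERS: A TIGHT DEPTH BOUND FOR MULTI-LAYERED OPTIMAL TRANSPORT ON CAPACITATED GRAPHS

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-layered optimal transport (MLOT) replaces the bipartite graph of classical transport by a chain of layers, whose nodes may have capacities. A general graph has no such layering. We determine how well MLOT can nevertheless reproduce the optimal cost of capacitated transport on an $n$-vertex graph, as a function of the two marginals. Costs are normalized by allowing any mass to bypass the graph at unit price. For $n\ge12$ and $K\ge3$, the worst-case uniform error of the best $K$-layer model is $\Theta(\min\{1,n/K\})$. The lower bound holds for an undirected ring with equal lengths and capacities, against models with any width, real costs, capacities and entropic regularization. In particular, a fixed 12-vertex ring has no exact model of any finite depth. If the model may also carry a fixed amount $\mu$ of auxiliary mass, the error keeps the same order for $\mu\le cn/K$, where $c>0$ is an absolute constant, and drops to zero for $\mu\ge3n/K$.

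## 1 Introduction

Optimal transport (OT) compares two distributions through a flow on a bipartite graph. Multi-layered optimal transport [1] inserts intermediate layers, whose distributions are optimized together with the couplings. The layers make it possible to use Sinkhorn-type matrix iterations.

Without capacities or regularization, the layers can be removed by computing shortest paths, and so can any other graph structure. Capacities break this reduction, which is one of the motivations given in [1]. That paper closes with a limitation: its method needs a hierarchical structure and does not treat general graphs.

One may hope to remove the limitation by converting a graph into layers, with freely chosen nodes, costs and capacities. A simple path has fewer than $n$ edges, so about $n$ layers might seem sufficient. The difficulty is that different routes reach the same edge at different stages and must still share its capacity. We show that no choice of layers overcomes this difficulty exactly, and we find the optimal rate of approximation. **Our contributions are:**

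1) We prove that a $K$-layer model of a capacitated undirected $n$-ring, $n\ge12$, has error $\Omega(\min\{1,n/K\})$ at any width. Time expansion attains this order on every $n$-vertex graph.

2) We allow auxiliary mass, as in the classical reduction of transshipment to bipartite transport. A model of the ring with sufficiently small error $\delta$ and auxiliary mass $\mu$ must satisfy $(\delta+\mu)K=\Omega(n)$. Both ends of this trade-off are attained up to constants.

3) We deduce that, without auxiliary mass, capacitated MLOT has an infinite depth hierarchy with only 12 sources and 12 targets. We also obtain a depth bound for acyclic networks of any size that nearly preserve the ring's flow costs.

## 2 Preliminaries and Related Work

**Multi-Layered Optimal Transport.** MLOT, its regularization by $H(\mathbf P)=-\langle\mathbf P,\log\mathbf P-1\rangle$, and capacities on the intermediate distributions are developed in [1]. Watanabe and Isobe [11] analyze a Sinkhorn algorithm for the uncapacitated problem under the name of sequentially composed OT. These works solve a given layered problem. We ask which problems admit a layered description.

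**Graph Optimal Transport.** Let $G$ be a directed graph on $n$ vertices with nonnegative arc lengths and capacities. An undirected edge is a pair of opposite arcs. Between every ordered pair of distinct vertices we add an uncapacitated *overflow arc* of length 1. For $\mathbf a,\mathbf b$ in the probability simplex $\Delta_n$, let $W_G(\mathbf a,\mathbf b)$ be the least cost of a flow with net outflow $\mathbf a-\mathbf b$. The overflow arcs ensure that $0\le W_G\le1$.

**Reductions to Acyclic Networks.** Time expansion goes back to Ford and Fulkerson [2]. Orden [8] reduces transshipment to transportation by adding a stock of mass at every vertex. Our upper bounds are direct uses of these two ideas. The closest recent work is that of Haeupler, Jiang and Saranurak. They construct directed acyclic graphs (DAGs) of almost linear size that preserve maximum flows between all vertex subsets within a factor $n^{o(1)}$ [3], and DAGs that preserve flow costs up to slack in congestion and length [4]. We bound the depth needed for flow costs when the slack approaches 1.

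**Lower Bounds for Flow-Preserving Networks.** He, Li and Wahlström [5] prove quadratic size bounds for exact cut sparsifiers. Like us, they uncross cuts into nested families. Krauthgamer and Mosenzon [6] show that exact multicommodity sparsifiers need unbounded size with six terminals. We consider one commodity and place no limit on size. The qualitative distinction between cyclic and acyclic representations goes back to Mason's gammoids and cascades [7]. That theory concerns exact representation by disjoint paths, without costs, fractional capacities or approximation rates.

## 3 Representing Graphs by Multi-Layered Optimal Transport

### 3.1 Formulation

A *$K$-layer model* consists of real cost matrices $\mathbf C_1,\dots,\mathbf C_{K-1}$ of any compatible finite sizes, capacity vectors $\mathbf c_2,\dots,\mathbf c_{K-1}$ with entries in $[0,\infty]$, and coefficients $\varepsilon,\tau\ge0$. It may have extra source and target nodes with fixed nonnegative masses $\mathbf a^\circ,\mathbf b^\circ$, each of total $\mu$. We call $\mu$ the *buffer*. The value of the model is

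$$
F(\mathbf a,\mathbf b)=\min\ \sum_{k=1}^{K-1}\big(\langle\mathbf C_k,\mathbf P_k\rangle-\varepsilon H(\mathbf P_k)\big)-\tau\sum_{k=2}^{K-1}H(\mathbf a_k),
$$

subject to $\mathbf P_k\ge0$, $\mathbf P_k\mathbf 1=\mathbf a_k$, $\mathbf P_k^\top\mathbf 1=\mathbf a_{k+1}$, the capacities $\mathbf a_k\le\mathbf c_k$, and

$$\mathbf a_1=(\mathbf a,\mathbf a^\circ),\qquad \mathbf a_K=(\mathbf b,\mathbf b^\circ).$$

For $\mu=0$ this is Eq. 3 of [1] with the constraints of its Appendix C. The *error* of the model on $G$ is

$$\sup_{\mathbf a,\mathbf b\in\Delta_n}|F(\mathbf a,\mathbf b)-W_G(\mathbf a,\mathbf b)|.$$

The model may depend on $G$ in any way, but not on $(\mathbf a,\mathbf b)$. Only its value must be accurate: its couplings need not describe a flow on $G$.

### 3.2 An Upper Bound by Time Expansion

**Proposition 1.** *For every graph on $n\ge2$ vertices and every $K\ge3$, there are $K$-layer models with $\varepsilon=\tau=0$ and*

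*(a) buffer $0$ and error at most $\min\{1,(n-2)/(K-2)\}$;*

*(b) buffer $n/(K-2)$ and error $0$.*

The proof is in Appendix A. Both models divide the capacity of each arc equally among the layers.

### 3.3 A Matching Lower Bound

Let $R_n$ be the undirected $n$-cycle in which every edge has length $13/(7n)$ and capacity $1/4$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $n\ge12$ and $K\ge2$. If a $K$-layer model with buffer $\mu\ge0$ has error $\delta\le c$ on $R_n$, then*

$$(\delta+\mu)K\ \ge\ cn.$$

The proof occupies Appendices B–E. It uses duality to assign to each ring edge a measure on the arcs of the model, which records where that edge's capacity is enforced. A test with three simultaneous shipments shows that flow must meet these measures in the same order as on the ring. Their mean depth therefore increases by $\Omega(n)$ over one turn, up to an error of $O((\delta+\mu)K)$. After one turn we are back at the same measure.

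### 3.4 Consequences

Let $E(n,K,\mu)$ be the supremum, over $n$-vertex graphs, of the infimal error of $K$-layer models with buffer at most $\mu$.

**Corollary 3 (Optimal rate).** *There is an absolute constant $c'>0$ such that, for $n\ge12$ and $K\ge3$,*

$$E(n,K,\mu)=\begin{cases}\Theta(\min\{1,n/K\})&\text{if }\mu\le c'n/K,\\ 0&\text{if }\mu\ge3n/K.\end{cases}$$

*The same holds if only undirected graphs are considered.*

**Corollary 4 (Infinite depth hierarchy).** *Consider models without buffer, with 12 sources and 12 targets. For every $K\ge3$, there is an unregularized model of constant width with $O(K)$ layers whose value is at uniform distance $\Omega(1/K)$ from that of every $K$-layer model.*

For the last consequence, let $W^{(\alpha)}$ be the value of $R_n$ with all capacities multiplied by $\alpha$.

**Corollary 5 (Arbitrary DAGs).** *Let $n\ge12$. Consider a finite DAG with linear costs and capacities, $n$ sources without incoming arcs, and $n$ targets without outgoing arcs. Suppose its minimum flow cost satisfies*

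$$W^{(1+\delta)}/(1+\delta)\le F\le(1+\delta)W^{(1)}\quad\text{on }\Delta_n\times\Delta_n,$$

*where $\delta\ge0$ is below a sufficiently small absolute constant. Then $\delta>0$, and the DAG has a path of $\Omega(n/\delta)$ arcs.*

The corollaries are proved in Appendix F.

## 4 Conclusion and Limitations

Without auxiliary mass, MLOT reproduces capacitated transport costs on $n$-vertex graphs to a small error $\delta$ with $\Theta(n/\delta)$ layers in the worst case, for $n\ge12$. Width and regularization cannot improve this order. Our results concern one model that serves all marginals through its optimal objective. They are not running-time bounds for a single instance. We have not optimized the constants, and we leave open the smallest $n$ for which exact representation can fail.

## A Proof of the Upper Bound

Put $M=K-2$ and add a free uncapacitated loop at each vertex of $G$. Each intermediate layer has one node for each arc $e$, with $1/M$ times its capacity. Entering this node costs the length of $e$. Any transition costs an additional 1 if the vertex at which it starts differs from the vertex at which the next node starts. Here a transition starts at its source vertex or at the head of its arc, and a node starts at its tail or is a target vertex.

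Summing over layers maps a feasible solution to a feasible flow on $G$ of equal cost, with the additional charges represented by overflow arcs. Thus $F\ge W_G$. Also, mass can go from any source to any target at cost at most 1 by using loops.

Fix an optimal flow $x$ on $G$ without cycles. It is a sum of simple paths of total weight at most 1, from the surplus vertices to the deficit vertices.

**(a)** Keep the mass $\min(a_v,b_v)$ on loops. For a path with $r\le n-1$ arcs and weight $w$, start mass $w/M$ along it in each of the layers $1,\dots,M-r+1$, using loops before and after. This respects all capacities. The mass left over is at most $w(r-1)/M$, and we send it directly at unit price. Hence $F\le W_G+(n-2)/M$, and also $F\le1$.

**(b)** Add a copy of every source and every target, with fixed mass $1/M$. Net supplies are unchanged, so $F\ge W_G$ still holds. In every layer, send $x_e/M$ through each arc $e$ and keep the remaining mass on loops. After $k$ layers, vertex $v$ holds
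$$(1-k/M)a_v+(k/M)b_v+1/M.$$
This suffices for the next layer, because the outflow of $x$ at $v$ is at most 1. The total cost is $W_G$. ∎

## B Layered Networks and Their Potentials

A *layered network of depth $D$* has finite levels $V_0,\dots,V_D$, and arcs, possibly parallel, from each level to the next. Arc $e$ has a real cost $\gamma_e$ and a finite capacity $c_e$. The terminals are $s_j\in V_0$ and $t_j\in V_D$, for $j\in\mathbb Z_n$.

Every other vertex has a prescribed net inflow $\omega(v)$. It is zero on the inner levels, and its totals on $V_0$ and $V_D$ are $-\mu$ and $\mu$. Put $\omega=0$ on terminals. A *flow* satisfies $0\le x\le c$ and the prescriptions at the nonterminals. Its terminal marginals $\mathbf a(x),\mathbf b(x)$ have equal mass, which need not be 1. Let $F(\mathbf a,\mathbf b)$ be the least cost of a flow with the given marginals.

Put $W=7W_{R_n}$. Thus ring edges now have length $\lambda=13/n$, and overflow costs 7. We prove the following statement.

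**Proposition 6.** *There are absolute constants $\delta_0,c_0>0$ such that, if $n\ge12$ and a layered network satisfies $|F-W|\le\delta\le\delta_0$ on $\Delta_n\times\Delta_n$, then $(\delta+\mu)D\ge c_0n$.*

**Proposition 6 implies Theorem 2.** Multiply the model's objective by 7 and split each intermediate node into an arc. This gives depth $D=2K-3$. No arc carries more than $1+\mu$, so capacities may be taken finite. The objective is a sum of continuous convex functions of single arc flows, each vanishing at zero.

Replace each function by a piecewise linear interpolant, and realize its pieces by parallel arcs. The depth is unchanged, and the value changes uniformly by an arbitrarily small amount. Proposition 6 then gives $(7\delta+\mu)(2K-3)\ge c_0n$ whenever $7\delta<\delta_0$. ∎

Fix a network as in Proposition 6. All constants in $O(\cdot)$ are absolute, and we assume $\delta<1/6$.

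**Gaps.** Write $\mathrm{tl}(e)$ and $\mathrm{hd}(e)$ for the tail and head of an arc, and $d\xi_e=\xi(\mathrm{hd}(e))-\xi(\mathrm{tl}(e))$. We use the product rule
$$d(AB)=A(\mathrm{hd})\,dB+B(\mathrm{tl})\,dA.$$
For a real function $\varphi$ on the vertices, called a potential, put

$$\sigma_e(\varphi)=d\varphi_e-\gamma_e,\qquad T(\varphi)=\sum_ec_e\,\sigma_e(\varphi)_+-\langle\omega,\varphi\rangle.$$

For a flow $x$, define $\mathrm{gap}_e(x,\varphi)=c_e(\sigma_e)_+-x_e\sigma_e\ge0$. If $\varphi$ has boundary values $f$ on the sources and $g$ on the targets, the sum over arcs is

$$\mathrm{gap}(x,\varphi)=T(\varphi)+\mathrm{cost}(x)-\langle g,\mathbf b(x)\rangle+\langle f,\mathbf a(x)\rangle.\tag{1}$$

On each arc, $(x-x')\sigma(\varphi)$ is a difference of two gaps. Therefore

$$\sum_e|x_e-x'_e|\,|\sigma_e(\varphi)|\le\mathrm{gap}(x,\varphi)+\mathrm{gap}(x',\varphi).\tag{2}$$

**Duality.** Let $\Phi(f,g)$ be the minimum of $T$ with boundary values $(f,g)$. By linear programming duality, it equals the maximum of $\langle g,\mathbf b(x)\rangle-\langle f,\mathbf a(x)\rangle-\mathrm{cost}(x)$ over all flows. In particular, it is nondecreasing in $g$. Dualizing the additional constraint of unit mass gives

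$$\min_{z\in\mathbb R}\{z+\Phi(f,g-z)\}=\max_{\mathbf a,\mathbf b\in\Delta_n}\{\langle g,\mathbf b\rangle-\langle f,\mathbf a\rangle-F(\mathbf a,\mathbf b)\}.\tag{3}$$

The next lemma is the standard lattice argument of Topkis [10].

**Lemma 7 (Monotone selection).** *For a family of boundary data $q$ that is finite up to additive constants, minimizers $\varphi_q$ of $T$ can be chosen so that $\varphi_{q+r}=\varphi_q+r$ for constants $r$, and $q\le q'$ implies $\varphi_q\le\varphi_{q'}$.*

*Proof.* The function $T$ is invariant under adding constants. It is a linear function plus a sum of convex functions of differences, so
$$T(\varphi\wedge\varphi')+T(\varphi\vee\varphi')\le T(\varphi)+T(\varphi').$$
Choose $B$ so that every $q$ has a minimizer with values in $[\min q-B,\max q+B]$. These minimizers form a compact set closed under $\vee$. Let $\varphi_q$ be its greatest element.

If $q\le q'$, the meet and join of $\varphi_q,\varphi_{q'}$ have the boundary values and ranges required for $q$ and $q'$, respectively. The displayed inequality makes both of them minimizers. Hence $\varphi_q\vee\varphi_{q'}\le\varphi_{q'}$. ∎

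## C Test Prices on the Ring

We read integers modulo $n$ as ring vertices. Edge $i$ joins $i$ and $i+1$. For $k\in\mathbb Z$, put

$$i_k=\lfloor kn/6\rfloor,\qquad I_k=[i_{k-1},\,i_{k+1}+1].$$

We call the integer intervals $I_k$ *windows*. Since $n\ge12$, we have $i_{k+1}-i_k\ge2$. A window has at least $n/3$ and at most $\lceil n/3\rceil+1\le6n/13$ edges. Its length is thus between $13/3$ and 6, and the complementary path has length at least 7. A function on a window is always extended to the ring by linear interpolation along that path. This extension preserves order and constants.

The *test prices* are the constants and the following functions.

- A *slope price* has increments $\pm\lambda$ along a window, with at most two changes of sign. Its oscillation is at least $13/9>1$.
- A *step price* is obtained from a slope price, its *parent*, and an edge $i$ of the window. Add $\mathbf 1_{\{j>i\}}$ if the parent rises on that edge, and $\mathbf 1_{\{j\le i\}}$ if it falls.

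Put $\theta(p)=1/4$ for step prices and $\theta(p)=0$ otherwise. Every test price has oscillation at most 7. It changes by at most $\lambda$ on every ring edge except its step edge, where it changes by $\lambda+1$. Weak duality on the ring gives

$$W(\mathbf a,\mathbf b)\ge\langle p,\mathbf b-\mathbf a\rangle-\theta(p).\tag{4}$$

A *shipment* sends mass $1/4$ along each of at most three edge-disjoint ring paths, while the rest of the unit mass stays at one vertex. This determines marginals $(\mathbf a,\mathbf b)$. By *its flow* we mean any optimal flow in the layered network for these marginals.

A shipment *fits* $p$ if $p$ rises by at least $\lambda$ along every traversed edge, and the step edge of $p$, if there is one, is traversed. The cost of the shipment then equals the right side of (4), so equality holds there.

We first show that one multiplier $z$ in (3) serves all test prices.

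**Lemma 8 (Common multiplier).** *There is $z\in\mathbb R$ such that $z+\Phi(p,p-z)\le\theta(p)+O(\delta)$ for every test price $p$.*

*Proof.* By (3) and (4), each $p$ has a number $z_p$ and a potential $\varphi$ with boundary values $(p,p-z_p)$ such that $z_p+T(\varphi)\le\theta(p)+\delta$. Choose $z_p$ invariant under adding constants to $p$. By (1), the flow of any fitting shipment has gap at most $2\delta$ with this potential.

Let $(p,p')$ be either a slope price and 0, or a step price and its parent. Both prices are fitted by the empty shipment in the first case, and by the shipment across the step edge in the second. There are vertices $w,w'$ at which $p-p'$ takes values $A,B$ with $|A-B|\ge1$.

Let $x,x'$ be the flows of this shipment with the stationary mass at $w,w'$, respectively. That mass is at least $3/4$. Let $\zeta$ be the difference of the two potentials. Applying (2) to each gives
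$$\sum|x-x'|\,|d\zeta|\le8\delta.$$

Put $\eta=z_p-z_{p'}$. The values of $\zeta$ at $s_w,t_w,s_{w'},t_{w'}$ are $A,A-\eta,B,B-\eta$. For any 1-Lipschitz function $\chi$, summing $(x-x')\,d(\chi\circ\zeta)$ gives

$$\tfrac34\,\big|\chi(A)-\chi(A-\eta)-\chi(B)+\chi(B-\eta)\big|\le8\delta.$$

The supremum of the absolute value over $\chi$ is the measure of the symmetric difference of the two intervals, namely $2\min\{|\eta|,|A-B|\}$. Since $\delta<1/6$, we obtain $|\eta|\le6\delta$.

Every $z_p$ is therefore within $12\delta$ of $z_0$. Take $z=\max_pz_p$ and use the monotonicity of $\Phi$. ∎

From now on, $\varphi_p$ is the potential chosen by Lemma 7 for the data $(p,p-z)$. By (1),

$$\mathrm{gap}(x,\varphi_p)=O(\delta)\quad\text{if $x$ is the flow of a shipment fitting }p.\tag{5}$$

The zero flow may be infeasible because of the buffer, or far from optimal because of negative costs. The following flow takes its place.

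**Lemma 9 (An almost empty flow).** *There is a flow $y$ with $\mathbf a(y)=\mathbf b(y)$ of mass $\beta=O(\delta)$ such that $\mathrm{gap}(y,\varphi_p)\le\theta(p)+O(\delta)$ for every test price $p$.*

*Proof.* Choose a slope price $p$ and vertices with $|p(w)-p(w')|\ge1$. Let $x,x'$ be the flows of the empty shipments at $w,w'$. Orient each arc by the sign of $x'-x$, and decompose this difference into paths and cycles [9]. The paths starting at $s_{w'}$ have total weight 1 and end at $s_w$ or $t_{w'}$. Let $\beta$ be the weight ending at $s_w$.

Along each path ending at $s_w$, the function $\varphi_p-\varphi_0$ varies by at least 1. By (2) and (5), $\beta=O(\delta)$.

Subtract from $x'$ the paths from $s_{w'}$ to $t_{w'}$, and call the result $y$. On every arc it lies between $x$ and $x'$, so it is a flow. Both marginals consist of mass $\beta$ at $w'$. Arc gaps are nonnegative and affine in the flow. Hence
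$$\mathrm{gap}(y,\varphi_q)\le\mathrm{gap}(x,\varphi_q)+\mathrm{gap}(x',\varphi_q)=O(\delta)$$
for every constant or slope price $q$.

For a step price $q$, equation (1) gives
$$\mathrm{gap}(y,\varphi_q)=\mathrm{gap}(y,\varphi_0)+T(\varphi_q)-T(\varphi_0).$$
We have $z+T(\varphi_q)\le1/4+O(\delta)$ by Lemma 8. Also $z+T(\varphi_0)\ge-\delta$, because $\mathrm{gap}(x,\varphi_0)\ge0$. ∎

## D The Order of the Bottlenecks

From now on, sums over arcs run over the residual network of $y$. Each arc $e$ has a forward copy with capacity $\rho=c_e-y_e$ and surplus $\sigma_e$. It also has a reversed, backward copy with capacity $\rho=y_e$ and surplus $-\sigma_e$. For a step price $q$, define the *bottleneck measure*

$$m_q=\rho\,\sigma(\varphi_q)_+,\qquad\text{so that}\qquad\sum m_q=\mathrm{gap}(y,\varphi_q)\le\tfrac14+O(\delta).\tag{6}$$

For a shipment with flow $x$, its *residual flow* $X$ equals $(x-y)_+$ on forward copies and $(y-x)_+$ on backward copies. Thus $0\le X\le\rho$.

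Call $\xi$ *balanced* if $\xi(s_j)=\xi(t_j)$ for all $j$, and write $\xi(j)$ for this value. Differences of our potentials are balanced, and so are pointwise functions of such differences. Since $\mathbf a(y)=\mathbf b(y)$, every balanced $\xi$ satisfies

$$\sum X\,d\xi=\langle\xi,\mathbf b-\mathbf a\rangle.\tag{7}$$

Suppose the shipment fits a slope price $p$, and let $q$ be any step price. We have $d(\varphi_q-\varphi_p)=\sigma(\varphi_q)-\sigma(\varphi_p)$. With (2), (5) and Lemma 9, this gives

$$X\,\big(d(\varphi_q-\varphi_p)\big)_+\le m_q+X|\sigma(\varphi_p)|,\qquad\sum X|\sigma(\varphi_p)|=O(\delta).\tag{8}$$

A *marker* $(I,i)$ is a window together with one of its edges. Put $p_I(j)=\lambda j$ on $I$, and define

$$q_{I,i}=p_I+\mathbf 1_{\{j>i\}},\qquad\psi_{I,i}=\varphi_{q_{I,i}}-\varphi_{p_I},\qquad m_{I,i}=m_{q_{I,i}}.$$

By Lemma 7, $0\le\psi_{I,i}\le1$ at every vertex, and $\psi_{I,i}$ is nonincreasing in $i$ for fixed $I$.

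Consider a shipment along a single increasing path in $I$ that contains edge $i$. By (7), $\sum X\,d\psi_{I,i}=1/4$. By (6) and (8), the nonnegative quantity $m_{I,i}+X|\sigma(\varphi_{p_I})|-X\,d\psi_{I,i}$ has total $O(\delta)$. Therefore

$$\sum\big|X\,d\psi_{I,i}-m_{I,i}\big|=O(\delta).\tag{9}$$

So all such shipments cross nearly the same bottleneck. The next lemma is the main step. It orders two bottlenecks, even when they come from different windows.

**Lemma 10 (Order).** *Let $(I,i)$ and $(I',i')$ be markers with $i'\ge i+2$ and $[i,i'+1]\subseteq I\cap I'$. Write $\psi,m$ and $\psi',m'$ for their functions and measures. Then*

$$\sum m\,\psi'(\mathrm{hd})=O(\delta),\qquad\sum m'\,(1-\psi(\mathrm{tl}))=O(\delta).$$

*Proof.* Obtain slope prices $\tilde p\le p_I$ and $\tilde p'\le p_{I'}$ by reversing the increments between vertices $i+1$ and $i'$, keeping the value at $i$. Let $\bar q=\tilde p+\mathbf 1_{\{j\le i+1\}}$, which is a step price. Put $\kappa=2\lambda(i'-i-1)$ and

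$$u=\varphi_{q_{I,i}}-\varphi_{\tilde p},\qquad\bar u=\varphi_{\bar q}-\varphi_{\tilde p},\qquad u'=\varphi_{q_{I',i'}}-\varphi_{\tilde p'}.$$

Lemma 7 gives $u\ge0$ and $u'\ge\psi'\ge0$. Define

$$U=1-(1-u)_+(1-u')_+,\qquad\Psi=\max\{\min\{U,\bar u\},\ u'-\kappa\}.$$

These functions have the following terminal values.

| vertex | $u$ | $\bar u$ | $u'$ | $\Psi$ |
|---|---|---|---|---|
| $i$ | $0$ | $1$ | $0$ | $0$ |
| $i+1$ | $1$ | $1$ | $0$ | $1$ |
| $i'$ | $1+\kappa$ | $0$ | $\kappa$ | $0$ |
| $i'+1$ | $1+\kappa$ | $0$ | $1+\kappa$ | $1$ |

Since $(1-u')_+\le1-\psi'$, the product rule gives
$$dU\le(1-\psi'(\mathrm{hd}))(du)_++(du')_+.$$
The increment of a minimum or maximum is at most the largest increment of its arguments. Hence

$$d\Psi\le(1-\psi'(\mathrm{hd}))(du)_++(d\bar u)_++(du')_+.$$

Take the shipment along the three paths $i\to i+1$, $\ i'\to i'-1\to\dots\to i+1$, and $i'\to i'+1$. It fits both $\tilde p$ and $\tilde p'$. Sum the last inequality against its residual flow. By (7), (8) and (6),

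$$\tfrac34\le\sum m\,(1-\psi'(\mathrm{hd}))+\sum m_{\bar q}+\sum m'+O(\delta)\le\tfrac34-\sum m\,\psi'(\mathrm{hd})+O(\delta).$$

This proves the first estimate.

For the second, put $\xi=\psi'(1-\psi)$, so that

$$d\xi=(1-\psi(\mathrm{tl}))\,d\psi'-\psi'(\mathrm{hd})\,d\psi.\tag{10}$$

Let $X$ be the residual flow for the single increasing path from $i$ to $i'+1$. The function $\xi$ vanishes at both endpoints, so $\sum X\,d\xi=0$. By (9) and (10), the two sums in the lemma differ by $O(\delta)$. ∎

## E Proof of the Lower Bound

Let $h(v)\in\{0,\dots,D\}$ be the level of $v$, and put $\mathcal E=(\delta+\mu)D$.

Consider a shipment along one path ending at $j$, with the stationary mass also at $j$. For every function $\xi$ with $|\xi|\le1$ and $\xi(t_j)=0$, we claim that

$$\sum X\,\xi(\mathrm{tl})=-\sum X\,h(\mathrm{hd})\,d\xi+O(\mathcal E).\tag{11}$$

Indeed, $X$ is conserved at all nonterminals, and $h\xi$ vanishes at the sources and at $t_j$. Thus $|\sum X\,d(h\xi)|\le\beta D$. Expand $d(h\xi)=h(\mathrm{hd})\,d\xi+\xi(\mathrm{tl})\,dh$. We have $dh=1$ on forward copies and $dh=-1$ on backward copies. The total of $X$ on backward copies is at most $\sum_ey_e=(\beta+\mu)D$. This proves (11).

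**Lemma 11 (Advance).** *Take markers as in Lemma 10. Let $X$ be the residual flow for a single increasing path in $I\cap I'$ that contains $[i,i'+1]$, with the stationary mass at its final vertex. Then*

$$\sum X\,(\psi-\psi')_+(\mathrm{tl})\ge\tfrac18-O(\delta),\qquad\sum X\,(\psi'-\psi)_+(\mathrm{tl})=O(\mathcal E).$$

*If $I=I'$, the second sum is zero.*

*Proof.* We have $0\le(d\psi')_+\le1$, and $v\mapsto v-v^2/2$ is concave. Hence

$$
\begin{aligned}
(\psi-\psi')_+(\mathrm{tl})&\ge(d\psi')_+(1-\psi'(\mathrm{tl}))-(d\psi')_+(1-\psi(\mathrm{tl}))\\
&\ge d\big(\psi'-\psi'^2/2\big)-(d\psi')_+(1-\psi(\mathrm{tl})).
\end{aligned}
$$

Sum against $X$. The first term gives $1/8$ by (7). The second gives $O(\delta)$ by (9) and Lemma 10.

For the other estimate, use $\xi=\psi'(1-\psi)\ge(\psi'-\psi)_+$. Equations (9) and (10) with Lemma 10 give $\sum X|d\xi|=O(\delta)$. Since $\xi$ vanishes at the final vertex, (11) gives $\sum X\,\xi(\mathrm{tl})=O(\mathcal E)$. If $I=I'$, then $\psi'\le\psi$ everywhere. ∎

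**Proof of Proposition 6.** Define the weighted depth of the $k$th bottleneck by

$$Z_k=\sum m_{I_k,i_k}\,h(\mathrm{hd}).$$

The prices $q_{I_6,i_6}$ and $q_{I_0,i_0}$ differ by the constant $\lambda n$. By Lemma 7 they have the same bottleneck measure, so $Z_6=Z_0$.

Fix $k$ and put $r_k=\lfloor(i_{k+1}-i_k)/2\rfloor\ge1$. Let $\psi_0,\dots,\psi_{r_k}$ be the functions of the markers

$$(I_k,i_k),\ (I_k,i_k+2),\ \dots,\ (I_k,i_k+2r_k-2),\ (I_{k+1},i_{k+1}).$$

Let $X$ be the residual flow for the increasing path from $i_k$ to $i_{k+1}+1$, with the stationary mass at its final vertex. This path lies in both windows. Applying (11) to $\psi_0-\psi_{r_k}$, and then (9), gives

$$Z_{k+1}-Z_k=\sum_{j=0}^{r_k-1}\ \sum X\,(\psi_j-\psi_{j+1})(\mathrm{tl})+O(\mathcal E).$$

Lemma 11 applies to each consecutive pair. Every positive part contributes at least $1/8-O(\delta)$. Only the last pair changes window, so only that pair can have a negative part, of size $O(\mathcal E)$. Therefore

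$$Z_{k+1}-Z_k\ge r_k\big(\tfrac18-O(\delta)\big)-O(\mathcal E).$$

Choose $\delta_0$ so that the bracket is at least $1/16$. Sum over $k=0,\dots,5$, using $r_k\ge(i_{k+1}-i_k)/3$. We obtain

$$0\ge\frac n{48}-O\big((\delta+\mu)D\big).$$

This proves Proposition 6, and hence Theorem 2. ∎

## F Proofs of the Corollaries

**Corollary 3.** The upper bounds follow from Proposition 1 and $K-2\ge K/3$. If $\mu\le cn/(2K)$, Theorem 2 forces error at least $\min\{c,cn/(2K)\}$ on the undirected graph $R_n$. ∎

**Corollary 4.** By Theorem 2, every $K$-layer model without buffer has error at least $c/K$ on $R_{12}$. The construction in Proposition 1(a), with $2+\lceil20K/c\rceil$ layers, has constant width and error at most $c/(2K)$. The triangle inequality gives the claim. ∎

**Corollary 5.** Divide an optimal flow for $W^{(1+\delta)}$ by $1+\delta$, and send the remaining demand by overflow. This shows that
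$$W^{(1)}\le W^{(1+\delta)}/(1+\delta)+\delta.$$
Since $W^{(1)}\le1$, the hypothesis implies $|F-W^{(1)}|\le\delta$.

Delete the vertices that lie on no source–target path, and cap all capacities at 1. Let $D$ be the number of arcs in a longest path. Place the targets at level $D$, and every other vertex at its greatest number of arcs from a source. Subdivide arcs that skip levels. This gives a layered network of depth $D$ with the same value and no buffer. After multiplying costs by 7, Proposition 6 yields $7\delta D\ge c_0n$. ∎
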